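\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,array,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{D^{2}}
\newcommand{\Dt}{D^{2}_{\tau}}
\newcommand{\Dl}{D^{2}_{\ell}}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\sm}{\rightrightarrows}

\title{A Short Proof of the Second-Order Sensitivity Formula\\
for Efficient Solution Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

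\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Bao and Cao on the
parametric vector problem \(\min_C f(p,x)\), \(x\in H(p)\). The theorem
uses a value-to-decision error bound to express the second-order Dini
derivative of the efficient solution map \(S\) through those of \(H\) and
of the marginal map \(\Phi\). We prove its abstract form and its form for
\(H(p)=\{x\in\Omega:g(p,x)\in D\}\), both under the original hypotheses.
Once a sequence of step sizes is fixed, the formulas for \(S\) and \(H\)
are instances of one preimage rule, proved in a few lines. The formula for
\(\Phi\) follows from one compactness lemma for feasible sequences whose
values are bounded from above. No derivative formula for the feasible image
map has to be established first.
\end{abstract}

\section{Introduction}\label{sec:intro}

A decision belongs to the efficient solution set \(S(p)\) when it lies in
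the feasible set \(H(p)\) and its objective value lies in the efficient
frontier \(\Phi(p)\). Thus \(S\) is itself the solution map of a constraint
system, with two moving sets. Its second-order sensitivity can be studied in
the same way as that of any such system.

Luc, Soleimani-Damaneh, and Zamani~\cite{Luc} developed first-order
semi-derivatives of \(\Phi\) at uniformly efficient values, and Bao, Khanh,
and Tung~\cite{BKT} treated the second order. The decision-level results of
\cite{Luc} and Tung~\cite{Tung} rely on injectivity or monotonicity
properties of \(\nabla_xf\). Bao and Cao~\cite{BC} showed that a
value-to-decision error bound (VDB) can be used instead. Their main theorem
has an abstract form \cite[Thm.~4.4]{BC} and a structured form
\cite[Thm.~5.1]{BC}, the latter for
\[
 H(p)=\{x\in\Omega:g(p,x)\in D\}.
\]
The structured form includes an explicit formula for \(\DD\Phi\), which
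accounts for most of the work in \cite{BC}.

The theorems below are those of Bao and Cao; the contribution is a simpler
proof. Their proof of the abstract form is already fairly short, so the
larger saving is in the structured form.

\medskip
\noindent\textbf{The proof rests on two simplifications.}
\begin{enumerate}[label=(C\arabic*),nosep]
\item \emph{One preimage rule} (Lemma~\ref{lem:preimage}). Along fixed step
sizes \(t_k\), membership in a second-order derivative is unaffected by
displacements of size \(o(t_k^2)\). This reduces one inclusion of the chain
rule to a definition and the other to the error bound. The rule gives both
\(\DD S\) and \(\DD H\).
\item \emph{One compactness lemma} (Lemma~\ref{lem:compact}). A feasible
sequence has a second-order expansion along a subsequence as soon as its
values satisfy a second-order \emph{upper} bound. Upper bounds survive the
passage from a value to an efficient value below it, so that passage needs
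no further estimates.
\end{enumerate}

\medskip
\noindent\textbf{Theorem A (Bao--Cao).}
\emph{Let \(\bar x\in S(\bar p)\), \(\bar y=f(\bar p,\bar x)\), and
\(\bar v=\nabla f(\bar p,\bar x)(p,u)\). Suppose that \(f\) is \(C^1\), that
\(f\), \(H\), and \(\Phi\) are second-order semi-derivable in the
corresponding directions, and that \textup{(VDB)} holds at
\((\bar p,\bar x)\). Then \(S\) is second-order semi-derivable, and}
\[
\DD S(\bar p,\bar x,u)(p)
=\left\{w\in\DD H(\bar p,\bar x,u)(p):
\begin{array}{l}
\nabla_x f(\bar p,\bar x)w+d^2f(\bar p,\bar x)(p,u)\\
\quad\in\DD\Phi(\bar p,\bar y,\bar v)(p)
\end{array}\right\}.
\]
The precise statement is Theorem~\ref{thm:S}, whose proof uses only
Lemma~\ref{lem:preimage}. The structured form is Theorem~\ref{thm:struct}.
References serve for attribution only: no cited result enters a proof.

Section~\ref{sec:prelim} contains the definitions, the preimage rule, and a
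comparison with earlier arguments. Section~\ref{sec:HPhi} computes
\(\DD H\) and \(\DD\Phi\) for structured constraints.
Sections~\ref{sec:S} and~\ref{sec:struct} prove the two forms of the
theorem, and Section~\ref{sec:conclusion} sums up.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

The spaces \(P,X,Y,Z\) are Euclidean, and \(C\subset Y\) is a nontrivial
pointed closed convex cone, possibly with empty interior. We write
\(y\leqslant_Cy'\) for \(y'-y\in C\) and \(\Min_CM\) for the set of minimal
points of \(M\) in this order, and we put \(\dist(z,\emptyset)=+\infty\).
Given \(f:P\times X\to Y\) and \(H:P\sm X\), let
\[
 \F(q):=f(q,H(q)),\qquad
 \Phi(q):=\Min_C\F(q),\qquad
 S(q):=\{x\in H(q):f(q,x)\in\Phi(q)\}.
\]

A base parameter \(\bar p\) and a direction \(p\in P\) are fixed throughout.
A \emph{step sequence} is a sequence \(\tau=(t_k)\) of positive numbers
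tending to \(0\), and we set \(p_k:=\bar p+t_kp\). Relations involving \(k\)
are required only for large \(k\). For points \(a_k\) and sets \(M_k\), write
\[
 a_k\approx M_k\quad:\Longleftrightarrow\quad\dist(a_k,M_k)=o(t_k^2).
\]
Equivalently, a displacement of size \(o(t_k^2)\) moves \(a_k\) into
\(M_k\). The sets \(M_k\) need not be closed for this.

\begin{definition}[Dini derivatives]
Let \(F\) be a set-valued map on \(P\), and let \(z\in F(\bar p)\).
\begin{enumerate}[label=(\roman*)]
\item \(DF(z)\) is the set of \(e\) such that
\(\dist(z+t_ke,F(p_k))=o(t_k)\) for some step sequence. The map \(F\) is
\emph{semi-derivable} at \(z\) if every \(e\in DF(z)\) has this property for
all step sequences.
\item For a vector \(e\) and a step sequence \(\tau\), put
\begin{gather*}
 \Dt F(z,e):=\{w:z+t_ke+t_k^2w\approx F(p_k)\},\\
 \DD F(z,e):=\bigcup_\tau\Dt F(z,e),\qquad
 \Dl F(z,e):=\bigcap_\tau\Dt F(z,e).
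\end{gather*}
The map \(F\) is \emph{second-order semi-derivable} at \((z,e)\) if the last
two sets agree, that is, if \(\Dt F(z,e)\) does not depend on \(\tau\).
\end{enumerate}
\end{definition}

The sets \(\DD F(z,e)\) and \(\Dl F(z,e)\) are the Painlev\'e--Kuratowski
outer and inner limits of \((F(\bar p+tp)-z-te)/t^2\) as \(t\downarrow0\),
and similarly at first order. These are therefore the notions of
\cite[Def.~2.2]{BC}. We have only shortened \(DF(\bar p,z)(p)\) and
\(\DD F(\bar p,z,e)(p)\) by omitting the fixed \(\bar p\) and \(p\).

\begin{definition}[Tangent sets]
Let \(M\) be a set and \(z\in M\). The sets \(T(M,z)\) and \(T^2(M,z,e)\)
are \(DF(z)\) and \(\DD F(z,e)\) for the constant map \(F\equiv M\). As in
\cite{BC}, \(M\) is \emph{second-order regular} at \((z,e)\) if this map is
second-order semi-derivable there. The asymptotic set \(T''(M,z,e)\)
consists of all limits of
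\[
 \frac{z_k-z-t_ke}{t_k\rho_k},\qquad
 z_k\in M,\quad t_k,\rho_k\downarrow0,\quad t_k/\rho_k\to0.
\]
\end{definition}

Let \(h\) be a single-valued map that is \(C^1\) at \((\bar p,x)\). The
mean-value inequality gives
\begin{equation}\label{eq:strict}
 h(p_k,x_k)-h(p_k,a_k)
 =\nabla_xh(\bar p,x)(x_k-a_k)+o(\|x_k-a_k\|)
 \qquad\text{if }x_k,a_k\to x.
\end{equation}
Second-order semi-derivability of \(h\) at \((\bar p,x)\) in direction
\((p,u)\) means existence of the limit
\[
 d^2h(\bar p,x)(p,u):=\lim_{t\downarrow0}
 \frac{h(\bar p+tp,x+tu)-h(\bar p,x)-t\nabla h(\bar p,x)(p,u)}{t^2}.
\]
In that case we put
\[
 \Lambda^h_{x,u}(w):=\nabla_xh(\bar p,x)w+d^2h(\bar p,x)(p,u).
\]
For \(x_k=x+t_ku+t_k^2w+o(t_k^2)\), formula \eqref{eq:strict} with
\(a_k=x+t_ku\) then yields
\begin{equation}\label{eq:taylor}
 h(p_k,x_k)=h(\bar p,x)+t_k\nabla h(\bar p,x)(p,u)
 +t_k^2\Lambda^h_{x,u}(w)+o(t_k^2).
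\end{equation}

\subsection{Efficiency and stability notions}

The following notion is a locally uniform version of Henig's proper
efficiency \cite{Henig}; see \cite{BKT,Luc}.

\begin{definition}[Uniform Henig efficiency]\label{def:henig}
A value \(\bar y\in\Phi(\bar p)\) is \emph{uniformly Henig efficient} if
some convex cone \(K\) with \(C\setminus\{0\}\subset\Int K\) satisfies
\((\F(q)-y)\cap(-K)=\{0\}\) for all \((q,y)\) near \((\bar p,\bar y)\) with
\(y\in\Phi(q)\).
\end{definition}

\begin{lemma}[No improvement at any scale]\label{lem:henig}
Let \(\bar y\) be uniformly Henig efficient. Suppose that \(q_k\to\bar p\),
\(\varphi_k\in\Phi(q_k)\), \(\varphi_k\to\bar y\), \(z_k\in\F(q_k)\), and
\(r_k>0\). If \((\varphi_k-z_k)/r_k\to c\in C\), then \(c=0\).
\end{lemma}

\begin{proof}
If \(c\ne0\), then \(c\in\Int K\), so
\(\varphi_k-z_k\in K\setminus\{0\}\) for large \(k\). This contradicts
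Definition~\ref{def:henig}.
\end{proof}

\begin{definition}[Value-to-decision error bound, \cite{BC}]
Condition (VDB) holds at \((\bar p,\bar x)\), where \(\bar x\in S(\bar p)\),
if for some \(\kappa>0\) and some neighborhood \(V\times W\) of
\((\bar p,\bar x)\),
\[
 \dist(x,S(q)\cap W)\leqslant\kappa\dist(f(q,x),\Phi(q))
 \qquad(q\in V,\ x\in H(q)\cap W).
\]
\end{definition}

Error bounds enter the paper only through the next lemma.

\begin{lemma}[Preimage rule]\label{lem:preimage}
Let \(E(q)=\{x\in A(q):h(q,x)\in B(q)\}\), where \(A\) and \(B\) are
arbitrary set-valued maps. Let \(\bar x\in E(\bar p)\) and \(u\in X\).
Assume:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item \(h\) is \(C^1\) at \((\bar p,\bar x)\), and
\(d^2h(\bar p,\bar x)(p,u)\) exists;
\item there are \(\kappa,\gamma>0\) such that
\begin{equation}\label{eq:EB}
 \dist(x,E(q))\leqslant\kappa\dist(h(q,x),B(q))
\end{equation}
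for all \((q,x)\) near \((\bar p,\bar x)\) with \(x\in A(q)\) and
\(\dist(h(q,x),B(q))<\gamma\).
\end{enumerate}
Then, for every step sequence \(\tau\),
\begin{equation}\label{eq:preimage}
 \Dt E(\bar x,u)=\bigl\{w\in\Dt A(\bar x,u):
 \Lambda^h_{\bar x,u}(w)\in
 \Dt B\bigl(h(\bar p,\bar x),\nabla h(\bar p,\bar x)(p,u)\bigr)\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, the claim is that, for \(x_k=\bar x+t_ku+t_k^2w\),
\[
 x_k\approx E(p_k)
 \quad\Longleftrightarrow\quad
 x_k\approx A(p_k)\ \text{ and }\ h(p_k,x_k)\approx B(p_k).
\]
By \eqref{eq:strict}, neither side changes when \(x_k\) is moved by
\(o(t_k^2)\). For the forward implication we may thus assume
\(x_k\in E(p_k)\), and it follows from the definition of \(E\). For the
backward implication we may assume \(x_k\in A(p_k)\), and it follows from
\eqref{eq:EB}.
\end{proof}

\subsection{Prior arguments and relation to the present proof}

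Correcting an almost feasible point by an error bound is the classical route
to chain rules for tangent sets \cite[Ch.~4]{AF}. For fixed sets and \(C^2\)
data, close relatives of Lemma~\ref{lem:preimage} are due to Durea and
Strugariu \cite[Thm.~3.1]{DS} and to Gfrerer, Ye, and Zhou
\cite[Prop.~5]{GYZ}. The latter also argue with distance functions. Fixing
the step sequence follows the sequential second-order tangent sets of
Bonnans and Shapiro \cite[Sect.~3.2]{BS}.

The use of \(T''\) to capture unbounded second-order quotients goes back to
Penot~\cite{Penot}. Replacing a feasible value by an efficient one below it
and then invoking minimality is standard in this subject; see
Tanino~\cite{Tanino}. Both devices appear in \cite{BC}, and we keep them.
The difference is where the compactness argument is applied. In \cite{BC} it
is first run for values with a known expansion, and it must then be run again
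for the efficient values below them. Lemma~\ref{lem:compact} covers both
situations. Table~\ref{tab:compare} lists the resulting savings.

\begin{table}[ht]
\centering\footnotesize
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.25\linewidth}
>{\raggedright\arraybackslash}p{0.38\linewidth}
>{\raggedright\arraybackslash}p{0.29\linewidth}@{}}
\toprule
Step & Bao and Cao \cite{BC} & Present proof\\
\midrule
Chain rule under an error bound &
For \(H\) (Prop.~3.3), then for \(S\) (Prop.~4.2, Thm.~4.4) &
Lemma~\ref{lem:preimage}\\
Excluding unbounded quotients &
Four arguments (Lems.~3.4, 3.5; steps (1b), (1c) of Thm.~3.10) &
One argument, valid at both orders\\
Derivatives of \(\F\) &
Computed at both orders (Props.~3.6, 3.7) &
Only the Taylor expansion of \(f\) along feasible points\\
Gap to a dominating efficient value &
Shown in turn to be \(o(1)\), \(o(t)\), \(O(t^2)\), \(o(t^2)\) &
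No intermediate estimates\\
Minimality of derivatives of \(\Phi\) &
Quoted from \cite[Lem.~3.1]{BKT} &
Lemma~\ref{lem:henig}\\
\bottomrule
\end{tabular}
\end{table}

\section{Second-order formulas for \(H\) and \(\Phi\) in the structured
setting}\label{sec:HPhi}

\subsection{Standing setup and hypotheses}\label{subsec:setup}

In this section \(f\) and \(g:P\times X\to Z\) are continuous, the sets
\(\Omega\subset X\) and \(D\subset Z\) are closed, and
\[
 H(q)=\{x\in\Omega:g(q,x)\in D\}.
\]
\emph{Robinson metric regularity} of \(H\) along \(\Omega\) at
\((\bar p,\bar x)\) \cite[Def.~3.1]{BC} is condition (ii) of
Lemma~\ref{lem:preimage} for \((E,A,h,B)=(H,\Omega,g,D)\). Given
\(\bar y\in\Phi(\bar p)\) and \(v\in Y\), define
\[
 \Delta_0:=\{x\in H(\bar p):f(\bar p,x)=\bar y\},\qquad
 \Delta_1(x):=\{u\in DH(x):\nabla f(\bar p,x)(p,u)=v\}.
\]
We abbreviate \(g_x:=g(\bar p,x)\) and
\(g'_{x,u}:=\nabla g(\bar p,x)(p,u)\). Table~\ref{tab:hyp} restates the
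hypotheses of \cite{BC} under their original labels.

\begin{table}[ht]
\centering\small
\caption{Hypotheses, imposed for all \(x\in\Delta_0\) and, where \(u\)
occurs, all \(u\in\Delta_1(x)\).}\label{tab:hyp}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.87\linewidth}@{}}
\toprule
Tag & Statement\\
\midrule
\((A_1)\) & One bounded set contains
\(\{\xi\in H(q):f(q,\xi)\leqslant_Cy\}\) for all \((q,y)\) near
\((\bar p,\bar y)\).\\
\((A_2)\) & \(f\) and \(g\) are \(C^1\) near \((\bar p,x)\), and \(H\) is
semi-derivable at \(x\).\\
\((A_3)\) & \(d^2f(\bar p,x)(p,u)\) and \(d^2g(\bar p,x)(p,u)\) exist, and
\(\Omega\) and \(D\) are second-order regular at \((x,u)\) and
\((g_x,g'_{x,u})\), respectively.\\
\((A_4)\) & Robinson metric regularity along \(\Omega\) holds at
\((\bar p,x)\).\\
\((A_5)\) & No nonzero \(d\in T(\Omega,x)\) has
\(\nabla_xg(\bar p,x)d\in T(D,g_x)\) and \(\nabla_xf(\bar p,x)d\in-C\).\\
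\((A_6)\) & No nonzero \(d\in T''(\Omega,x,u)\) has
\(\nabla_xg(\bar p,x)d\in T''(D,g_x,g'_{x,u})\) and
\(\nabla_xf(\bar p,x)d\in-C\).\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Second-order semi-derivative of \(H\)}

\begin{proposition}[Formula for \(\DD H\)]\label{prop:H}
Assume \((A_2)\)--\((A_4)\), and let \(x\in\Delta_0\) and
\(u\in\Delta_1(x)\). Then \(H\) is second-order semi-derivable at \((x,u)\),
and
\begin{equation}\label{eq:H}
 \DD H(x,u)=\{w\in T^2(\Omega,x,u):
 \Lambda^g_{x,u}(w)\in T^2(D,g_x,g'_{x,u})\}.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:preimage} to \((A,h,B)=(\Omega,g,D)\). By second-order
regularity, the right side of \eqref{eq:preimage} equals that of
\eqref{eq:H} for every \(\tau\).
\end{proof}

Under the same assumptions, put
\begin{equation}\label{eq:U}
 \U:=\{\Lambda^f_{x,u}(w):
 x\in\Delta_0,\ u\in\Delta_1(x),\ w\in\DD H(x,u)\}.
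\end{equation}
By Proposition~\ref{prop:H}, each triple \((x,u,w)\) in \eqref{eq:U} admits
points \(x+t_ku+t_k^2w+o(t_k^2)\in H(p_k)\) along any step sequence.
Applying \(f\) and using \eqref{eq:taylor}, we obtain for every
\(\zeta\in\U\) and every \(\tau\) values
\begin{equation}\label{eq:realize}
 y_k=\bar y+t_kv+t_k^2\zeta+o(t_k^2)\in\F(p_k).
\end{equation}

\subsection{Second-order semi-derivative of \(\Phi\)}

\begin{lemma}[Compactness under an upper bound]\label{lem:compact}
Let \(\bar y\) be uniformly Henig efficient, let \(v\in D\Phi(\bar y)\), and
assume \((A_1)\)--\((A_6)\). Suppose that, along a step sequence,
\[
 z_k\in\F(p_k),\qquad z_k\leqslant_Cy_k,\qquad y_k=\bar y+t_kv+O(t_k^2).
\]
Then the sequence \((z_k-\bar y-t_kv)/t_k^2\) has a cluster point in \(\U\).
\end{lemma}

\begin{proof}
Write \(z_k=f(p_k,x_k)\) with \(x_k\in H(p_k)\). We pass to subsequences
without relabeling. By \((A_1)\) we may assume \(x_k\to x\). Closedness and
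continuity give \(x\in H(\bar p)\) and \(f(\bar p,x)\leqslant_C\bar y\).
Since \(\bar y\) is efficient, \(x\in\Delta_0\).

\emph{Step 1: a bound valid at both orders.} We claim that
\begin{equation}\label{eq:bound}
 x_k-a_k=O(t_k^{\,j})
\end{equation}
in each of the following cases:
\begin{itemize}[nosep]
\item \(j=1\) and \((a_k,b_k):=(x,g_x)\);
\item \(j=2\) and \((a_k,b_k):=(x+t_ku,\ g_x+t_kg'_{x,u})\), provided that
\((x_k-x)/t_k\to u\in\Delta_1(x)\).
\end{itemize}
In both cases \(g(p_k,a_k)-b_k\) and \(f(p_k,a_k)-y_k\) are
\(O(t_k^{\,j})\), by \((A_2)\) or \((A_3)\). If \eqref{eq:bound} fails, then
along a subsequence \(r_k:=\|x_k-a_k\|\) satisfies \(t_k^{\,j}/r_k\to0\), and
\((x_k-a_k)/r_k\) tends to a unit vector \(d\). By \eqref{eq:strict},
\[
 \frac{g(p_k,x_k)-b_k}{r_k}\to\nabla_xg(\bar p,x)d,
 \qquad
 \frac{z_k-y_k}{r_k}\to\nabla_xf(\bar p,x)d.
\]
Here \(x_k\in\Omega\), \(g(p_k,x_k)\in D\), and \(z_k-y_k\in-C\). For
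\(j=1\) we have \(r_k\to0\), so \(d\) violates \((A_5)\). For \(j=2\) we
have \(r_k=t_k\rho_k\) with \(\rho_k\to0\) and \(t_k/\rho_k\to0\), so \(d\)
violates \((A_6)\). This proves \eqref{eq:bound}.

\emph{Step 2: first order.} By the case \(j=1\) we may assume
\((x_k-x)/t_k\to u\in DH(x)\). With \(v':=\nabla f(\bar p,x)(p,u)\), we have
\(v-v'=\lim(y_k-z_k)/t_k\in C\). Since \(v\in D\Phi(\bar y)\), there is a
step sequence \((s_k)\) for which \(\Phi(\bar p+s_kp)\) contains a point
\(\bar y+s_kv+o(s_k)\). Since \(H\) is semi-derivable at \(x\), the set
\(H(\bar p+s_kp)\) contains a point \(x+s_ku+o(s_k)\), whose objective value
is \(\bar y+s_kv'+o(s_k)\). Lemma~\ref{lem:henig}, at scale \(s_k\), gives
\(v'=v\). Thus \(u\in\Delta_1(x)\).

\emph{Step 3: second order.} By the case \(j=2\) we may now assume
\((x_k-x-t_ku)/t_k^2\to w\). Then \(w\in\DD H(x,u)\), and \eqref{eq:taylor}
gives \((z_k-\bar y-t_kv)/t_k^2\to\Lambda^f_{x,u}(w)\in\U\).
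\end{proof}

\begin{theorem}[{Formula for \(\DD\Phi\); \cite[Thm.~3.10]{BC}}]
\label{thm:Phi}
Let \(\bar y\) be uniformly Henig efficient, let \(v\in D\Phi(\bar y)\), and
assume \((A_1)\)--\((A_6)\). Then \(\Phi\) is second-order semi-derivable at
\((\bar y,v)\), and
\[
 \DD\Phi(\bar y,v)=\Min_C\U.
\]
\end{theorem}

\begin{proof}
We fix \(\tau\) and show that \(\Dt\Phi(\bar y,v)=\Min_C\U\).

\emph{(\(\subset\)).} Let
\(\varphi_k=\bar y+t_kv+t_k^2\eta+o(t_k^2)\in\Phi(p_k)\).
Lemma~\ref{lem:compact} with \(z_k=y_k=\varphi_k\) gives \(\eta\in\U\). If
\(\zeta\in\U\) and \(\zeta\leqslant_C\eta\), take \(y_k\) as in
\eqref{eq:realize}. Then \((\varphi_k-y_k)/t_k^2\to\eta-\zeta\in C\), so
\(\zeta=\eta\) by Lemma~\ref{lem:henig}.

\emph{(\(\supset\)).} Let \(\zeta\in\Min_C\U\), and take \(y_k\) as in
\eqref{eq:realize}. The set
\(\{x\in H(p_k):f(p_k,x)\leqslant_Cy_k\}\) is nonempty, closed, and bounded
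by \((A_1)\). Its image \(\F(p_k)\cap(y_k-C)\) is therefore nonempty and
compact. As \(C\) is closed, convex, and pointed, some linear functional is
positive on \(C\setminus\{0\}\). Let \(z_k\) minimize it on this image. Any
other point of \(\F(p_k)\) below \(z_k\) would lie in the image and give the
functional a smaller value, so \(z_k\in\Phi(p_k)\).

Put \(\zeta_k:=(z_k-\bar y-t_kv)/t_k^2\). By Lemma~\ref{lem:compact}, every
subsequence of \((\zeta_k)\) has a cluster point \(\zeta'\in\U\). From
\(z_k\leqslant_Cy_k\) we get \(\zeta'\leqslant_C\zeta\), so \(\zeta'=\zeta\)
by minimality. Hence \(\zeta_k\to\zeta\), and
\(\zeta\in\Dt\Phi(\bar y,v)\).
\end{proof}

\section{Second-order sensitivity of \(S\) for a general feasible map}
\label{sec:S}

Here \(H\) is arbitrary, and nothing from Section~\ref{sec:HPhi} is used.

\begin{theorem}[{Value-to-decision transfer; \cite[Thm.~4.4]{BC}}]
\label{thm:S}
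Let \(\bar x\in S(\bar p)\), \(u\in X\), \(\bar y=f(\bar p,\bar x)\), and
\(\bar v=\nabla f(\bar p,\bar x)(p,u)\). Assume:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item \(f\) is \(C^1\) at \((\bar p,\bar x)\), and
\(d^2f(\bar p,\bar x)(p,u)\) exists;
\item \(H\) is second-order semi-derivable at \((\bar x,u)\);
\item \(\Phi\) is second-order semi-derivable at \((\bar y,\bar v)\);
\item \((\bar p,\bar x)\) satisfies \textup{(VDB)}.
\end{enumerate}
Then \(S\) is second-order semi-derivable at \((\bar x,u)\), and
\begin{equation}\label{eq:S}
 \DD S(\bar x,u)=\{w\in\DD H(\bar x,u):
 \nabla_xf(\bar p,\bar x)w+d^2f(\bar p,\bar x)(p,u)
 \in\DD\Phi(\bar y,\bar v)\}.
\end{equation}
\end{theorem}

\begin{proof}
Since \(\dist(x,S(q))\leqslant\dist(x,S(q)\cap W)\), (VDB) implies
\eqref{eq:EB} for \((E,A,h,B)=(S,H,f,\Phi)\). Lemma~\ref{lem:preimage}
gives, for every \(\tau\),
\begin{equation}\label{eq:Stau}
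 \Dt S(\bar x,u)=\{w\in\Dt H(\bar x,u):
 \Lambda^f_{\bar x,u}(w)\in\Dt\Phi(\bar y,\bar v)\}.
\end{equation}
By (ii) and (iii), the right side is independent of \(\tau\) and equals that
of \eqref{eq:S}.
\end{proof}

\begin{remark}[Weaker hypotheses]\label{rem:weaker}
The assumption \(u\in DS(\bar x)\) made in \cite{BC} was not needed.
Moreover, \eqref{eq:Stau} uses only (i) and (iv). Intersecting over \(\tau\)
shows that these two conditions give \eqref{eq:S} with \(\Dl\) in place of
\(\DD\) throughout. Taking the union shows that \eqref{eq:S} itself needs
only one of (ii) and (iii). This parallels the mixed rules for fixed sets in
\cite[Thm.~3.1]{DS}.
\end{remark}

\begin{example}[An oscillating feasible map]
Let \(P=Y=\R\), \(X=\R^2\), \(C=\R_+\), \(f(q,x)=x_1\), and
\(H(q)=[0,1]\times\{\beta(q)\}\), where \(\beta(q)=q^2\sin(1/q)\) and
\(\beta(0)=0\). Then \(\Phi\equiv\{0\}\), \(S(q)=\{(0,\beta(q))\}\), and
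(VDB) holds with \(\kappa=1\). For \(\bar p=0\), \(p=1\), and
\(\bar x=u=0\), we have \(\DD H(0,0)=\R_+\times[-1,1]\) and
\(\Dl H(0,0)=\emptyset\), so (ii) fails. In agreement with
Remark~\ref{rem:weaker}, \eqref{eq:S} still gives the correct set
\(\DD S(0,0)=\{0\}\times[-1,1]\).
\end{example}

\section{Second-order sensitivity of \(S\) for structured constraints}
\label{sec:struct}

We return to the setting of Subsection~\ref{subsec:setup}.

\begin{theorem}[{Structured form; \cite[Thm.~5.1]{BC}}]\label{thm:struct}
Let \(\bar x\in S(\bar p)\), \(u\in DS(\bar x)\),
\(\bar y=f(\bar p,\bar x)\), and \(\bar v=\nabla f(\bar p,\bar x)(p,u)\).
Assume:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item \((A_1)\)--\((A_6)\) hold for \(v=\bar v\), and \(\bar y\) is
uniformly Henig efficient;
\item \((\bar p,\bar x)\) satisfies \textup{(VDB)}.
\end{enumerate}
Then \(S\) is second-order semi-derivable at \((\bar x,u)\), and
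\[
 \DD S(\bar x,u)=\left\{w\in T^2(\Omega,\bar x,u):
 \begin{array}{l}
 \nabla_xg(\bar p,\bar x)w+d^2g(\bar p,\bar x)(p,u)
   \in T^2(D,g_{\bar x},g'_{\bar x,u}),\\[2pt]
 \nabla_xf(\bar p,\bar x)w+d^2f(\bar p,\bar x)(p,u)
   \in\DD\Phi(\bar y,\bar v)
 \end{array}\right\},
\]
where \(\DD\Phi(\bar y,\bar v)=\Min_C\U\), with \(\U\) given by
\eqref{eq:H} and \eqref{eq:U}.
\end{theorem}

\begin{proof}
Clearly \(\bar x\in\Delta_0\). Along some step sequence there are points
\(\bar x+t_ku+o(t_k)\in S(p_k)\). They lie in \(H(p_k)\), and their values
\(\bar y+t_k\bar v+o(t_k)\) lie in \(\Phi(p_k)\). Hence
\(u\in\Delta_1(\bar x)\) and \(\bar v\in D\Phi(\bar y)\). Hypothesis (i) of
Theorem~\ref{thm:S} now follows from \((A_2)\) and \((A_3)\), hypothesis
(ii) from Proposition~\ref{prop:H}, and hypothesis (iii) from
Theorem~\ref{thm:Phi}, which also gives \(\DD\Phi(\bar y,\bar v)\).
Inserting \eqref{eq:H} into \eqref{eq:S} completes the proof.
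\end{proof}

\section{Conclusion}\label{sec:conclusion}

Condition (VDB) plays the same role for \(S\) as Robinson metric regularity
does for \(H\), and one identity along step sequences gives both
second-order formulas. The remaining ingredient of the structured theorem,
\(\DD\Phi=\Min_C\U\), follows from compactness of feasible sequences under
an upper bound on their values. These two facts prove both forms of the
Bao--Cao theorem with no additional hypothesis.

\end{document}
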